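# A Trichotomy for Datalog Fragments on Treelike Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which syntactic fragments of Datalog can be translated to tree automata on instances of bounded treewidth, and which can be translated efficiently. Programs are negation-free, their rules have bounded size, and the signature is part of the input. A *fragment* is any class of programs closed under splitting relations into differently named copies.

We associate two flow parameters with a program, its *capacity* and its *sparse capacity*, and prove a trichotomy. If the capacity is bounded on a fragment, its programs translate to alternating two-way automata in polynomial time, so evaluation is polynomial in the program and linear in the instance. If the capacity is unbounded but all sparse capacities are finite, every program has an automaton, but no polynomial bounds its size. Otherwise, some program has no automaton. In the last two cases, assuming the strong exponential time hypothesis, no algorithm is polynomial in the program and strongly subquadratic in the instance.

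The trichotomy is decidable for fragments generated by one program. As an application, conjunctive two-way regular path queries with a given class of underlying multigraphs have polynomial-size automata exactly when the class has bounded bridgewidth.

## 1 Introduction

Bounding the treewidth of the data is one of the main ways to make query evaluation tractable. By Courcelle's theorem [10], a query in monadic second-order logic (MSO) can be translated to a tree automaton and evaluated in linear time on such *treelike* instances. However, the automaton can be nonelementary in the query, and many Datalog queries are not in MSO.

Amarilli, Bourhis, Monet, and Senellart [1] asked which queries are tractable in *combined* complexity on treelike instances, and in particular which can be translated to automata efficiently. They exhibited three behaviors:

- Clique-frontier-guarded Datalog (CFG-Datalog) with bounded rules translates to alternating two-way automata in linear time.
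- Conjunctive queries of treewidth 2 have automata, but no efficient translation.
- Some Datalog programs have no automaton at all.

They left open whether their translation extends to the acyclic path queries of Barceló, Romero, and Vardi [3].

This paper locates the two boundaries between these behaviors. For individual programs there is no decidable criterion, because Datalog encodes context-free grammars, whose regularity is undecidable. But the usual fragments of Datalog constrain how variables are shared and where recursion occurs, and they never require two atoms to have the same relation name. We classify all negation-free fragments of this kind with rules of bounded size.

**Contributions.** We view a proof tree as a flow network. Its edges have unit capacity, because a relation name carries a limited amount of information. Its variables have infinite capacity, because an element of the instance can stand for arbitrarily much information. The *capacity* of a program is the largest flow between two parts of a proof tree that can be matched on opposite sides of a separator of the instance. The *sparse capacity* is the same quantity when each variable may use only boundedly many of its occurrences.

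Our main result (Theorem 3) is that these two numbers decide both questions.

- A fragment has polynomial-size automata if and only if its capacity is bounded. Under the strong exponential time hypothesis (SETH), this is also exactly when *any* algorithm evaluates it in time polynomial in the program and linear in the instance.
- All programs of a fragment have automata if and only if they all have finite sparse capacity.

The statements about automata are unconditional. Both criteria are decidable for fragments generated by one program. In these results the signature is part of the input.

We then classify conjunctive two-way regular path queries by their underlying multigraphs, over a fixed signature (Theorem 7). This answers the question left open in [1]. The queries of [3] can be evaluated in time polynomial in the query and linear in the instance, but two parallel atoms already rule out automata of linear size.

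Our upper bounds are polynomial in the program and do not cover negation. For CFG-Datalog itself, the bound of [1] is therefore stronger.

**Outline.** Section 2 gives preliminaries and Section 3 reviews earlier work. Section 4 states the trichotomy, and Section 5 applies it to guarded rules and path queries. We build polynomial-size automata in Section 6, prove the lower bounds in Section 7, and show in Section 8 that finite sparse capacity implies regularity.

## 2 Preliminaries

**Tree encodings.** We use the tree encodings of [1]. An *encoding of width $k$* is a binary tree. Each node carries at most $k+1$ element names, taken from a fixed set of $2k+2$, and at most one fact over these names. A name denotes the same element in adjacent nodes. An encoding thus describes an instance together with a tree decomposition. For fixed $k$ and bounded arity, an encoding of an instance of treewidth at most $k$ can be computed in linear time [1, 14]. We will use the *Helly property*: elements that pairwise share a bag all lie in one bag.

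**Tree automata.** A Boolean query is *regular on treewidth $k$* if the width-$k$ encodings of its models form a regular tree language. An automaton for this language *tests* the query.

A *stratified isotropic alternating two-way automaton* (SATWA) [1] assigns to each state and letter a propositional formula over states. A positive literal asks that the state hold at the current node or at an adjacent one. A negative literal asks that a state of lower stratum fail at the current node. The semantics is the least fixpoint, computed stratum by stratum, and a tree is accepted if the initial state holds at its root. Acceptance is MSO-definable, so SATWAs accept only regular languages. Whether a SATWA $\mathcal A$ accepts a tree $T$ can be decided in time $O(|\mathcal A|\cdot|T|)$ by evaluating a cyclic circuit [1].

**Datalog.** Programs have no negation and no constants. They have a nullary intensional relation Goal. Rule bodies are nonempty lists of atoms and contain all head variables. The *width* of a program is the least $w$ that bounds the arity of its relations, the number of variables of each rule, and the number of atoms of each body.

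**Proof trees.** In a *proof tree* of $P$, each internal node is assigned a rule and has one child per body atom. The child is a leaf if the atom is extensional. Otherwise it is assigned a rule whose head has the relation of that atom. Unless we say otherwise, the rule at the root has head Goal.

We rename the rules apart and identify the arguments of each intensional body atom with those of the corresponding head. The resulting classes are the *variables* of the tree. Each node is *labeled* by its head or, for a leaf, by its extensional atom. A *match* in an instance $I$ maps the variables to elements so that all leaves become facts of $I$. Then $I\models P$ if and only if some proof tree has a match.

A variable *crosses* the edge above a node if it occurs in the label of that node. The edges crossed by a variable form a connected subtree, and every edge is crossed by at most $w$ variables. A variable in the label of $\nu$ also occurs in some leaf of the subtree of $\nu$. An *inner variable* of $\nu$ is one that occurs in this subtree but not in the label of $\nu$. It occurs nowhere else.

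Proof trees form a regular tree language [7]. MSO can quantify over their variables and over sets of variables, by representing a variable by its occurrences. An MSO-definable set of proof trees with annotations from a finite set is recognized by a deterministic bottom-up automaton [21].

**Orthogonal vectors.** We use SETH only through the following consequence [22]. For every $\varepsilon>0$ there is a $C$ such that no algorithm running in time $O(n^{2-\varepsilon})$ decides, given two sets of $n$ Boolean vectors of dimension $C\log n$, whether a vector of the first set is orthogonal to a vector of the second.

## 3 Existing Approaches

**Sufficient conditions.** Gottlob, Pichler, and Wei [16] evaluate a guarded form of Datalog in bilinear time, for programs that refer to a tree decomposition. CFG-Datalog [1] needs no such reference. Barceló, Romero, and Vardi [3] use polynomial-size alternating automata to decide containment of acyclic path queries. Figueira [13] shows that bridgewidth separates the easy and hard cases of containment for conjunctive path queries. Datalog fragments contained in MSO or in guarded second-order logic are studied in [5, 6, 20].

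**Classifications.** Grohe, Schwentick, and Segoufin [17] classify conjunctive queries by their underlying graphs, on arbitrary instances. Our fragments are the analogous notion for Datalog. They also follow the *grammar forms* of Cremers and Ginsburg [11], where one grammar serves as a pattern for a family of grammars. On words, the obstacle to regularity is self-embedding [8]. Example 4 shows that Datalog has further obstacles. Lower bounds for a single Datalog query, context-free reachability on arbitrary graphs, are a separate line of work; see [2].

**Techniques.** Our decomposition lemma uses the uncrossing of minimum cuts of Gomory and Hu [15]. Our lower bounds use standard reductions from orthogonal vectors [22] and set disjointness [19].

## 4 Datalog Fragments on Treelike Instances

**Definition 1.** A program $P'$ *refines* a program $P$ if some map from the relations of $P'$ to those of $P$ sends every rule of $P'$ to a rule of $P$. The map need not be injective. It must preserve arities, Goal, and the distinction between intensional and extensional relations. A *fragment* is a class of programs that contains all refinements of its members. The fragment *generated* by $P$ is the class of its refinements.

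Monadic, linear, nonrecursive, guarded, frontier-guarded, and clique-frontier-guarded programs of a given maximal width all form fragments.

**Definition 2.** A *split* of a proof tree colors each variable *left*, *right*, or *neutral*, so that no leaf contains both a left and a right variable. A *wire* is a pair consisting of a leaf and one of its non-neutral variables. A *wiring* is a set of wires, and the *full* wiring contains all of them.

A wiring defines an undirected flow network on the nodes and the non-neutral variables. Tree edges have capacity 1 and wires have infinite capacity.

The *capacity* of $P$ is the supremum, over all proof trees, splits, and wirings, of the maximum flow from a left variable to a right variable. If $P$ has width $w$, its *sparse capacity* is the same supremum over the wirings with at most $2w^2$ wires at each variable.

Neutral variables stand for those that a match sends into a separator of the instance. A *component* of a split is a connected component of its non-neutral variables, two variables being adjacent when they share a leaf. By max-flow min-cut, the capacity is at most $c$ exactly when any two components of any split can be separated as follows: the nodes can be divided into two sides, with at most $c$ tree edges between them, so that every component has all its leaves on one side.

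We can now state the main result.

**Theorem 3.** *Let $\mathcal F$ be a fragment whose programs have width at most $w$. Exactly one of the following cases holds.*

1. *The capacities of the programs of $\mathcal F$ are at most some integer $c$. Then, given $P\in\mathcal F$ and $k$, a SATWA testing $P$ on treewidth $k$ can be built in time $g(w,c,k)\cdot|P|^{e}$, where $g$ is computable and $e=O(w(c+w))$. On instances $I$ of treewidth at most $k$, one can decide $I\models P$ in time $g(w,c,k)\cdot|P|^e\cdot|I|$.*
2. *The capacities have no finite bound, but every program of $\mathcal F$ has finite sparse capacity. Then every program of $\mathcal F$ is regular on every treewidth, and so has linear data complexity on treelike instances.*
3. *Some program of $\mathcal F$ has infinite sparse capacity. Then some program of $\mathcal F$ is not regular on treewidth $w$.*

*In cases 2 and 3, the following holds already on treewidth 1. The programs of $\mathcal F$ are not tested by SATWAs with polynomially many states. Unless SETH fails, they cannot be evaluated in time $O(|P|^b\cdot|I|^{2-\varepsilon})$ for any $b$ and $\varepsilon>0$.*

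The theorem follows from Propositions 10, 13, 14, and 19.

**Example 4.** Each program below also has the rule $\mathrm{Goal}()\leftarrow T(x,y)$.

(a) The rules $T(x,y)\leftarrow E(x,y)$ and $T(x,y)\leftarrow T(x,z),E(z,y)$ generate regular path queries. This is case 1, by Proposition 6.

(b) Add the atom $U(x)$ to the recursive rule of (a). Color $x$ left, its successor on the path neutral, and the rest of the path right. Each use of the recursive rule carries one unit of flow from its $U$-leaf to its $E$-leaf, so the capacity is infinite. All refinements are MSO-definable, since the recursion is monadic once $x$ is fixed. This is case 2.

(c) Consider $T(x,y)\leftarrow U(x),U(y)$ and
$$T(x,y)\leftarrow E(x,x'),\,E(y,y'),\,T(x',z),\,T(z,y').$$
Take the complete proof tree of recursion depth $d$, with no neutral variable. Color the component of $x$ left and all others right. Every variable occurs in at most two leaves, so the full wiring is sparse. By induction, the flow from $x$ to $y$ is at least $d+1$: one unit passes between the two $E$-leaves, and $d$ units pass through $z$. This is case 3.

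In (c), no two components cross more than one common edge, so the obstacle is invisible if one follows two components along a branch. The same pattern makes the Farey graph infinitely edge-connected [18].

**Proposition 5.** *Given $P$, one can decide which case of Theorem 3 holds for the fragment generated by $P$.*

*Proof.* A proof tree of a refinement is a renamed proof tree of $P$. So it suffices to decide whether each of the two capacities of $P$ is finite.

*Cost MSO* extends MSO with tests $|X|\le N$ that occur only positively. The value of a formula on a tree is the least $N$ that makes it true. Colcombet and Löding [9] show that it is decidable whether this value is bounded on a regular set of finite trees.

By max-flow min-cut, the capacity is the supremum over proof trees of the value of the following formula: for every split, wiring, left variable $u$, and right variable $v$, there is a set $X$ of tree edges with $|X|\le N$ whose removal disconnects $u$ from $v$. For the sparse capacity, we add the MSO condition that each variable has at most $2w^2$ wires. ∎

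## 5 Guarded Rules and Path Queries

Theorem 3 reduces the design of tractable languages to finding small cuts. We give two applications.

**Guarded rules with paths.** Call a program *path-guarded* if its intensional relations can be divided into *guarded* relations, including Goal, and binary *path* relations, so that the following holds.

- In a rule with a guarded head, any two distinct head variables occur together in an extensional or guarded body atom. The body may also contain arbitrary path atoms.
- A rule with a path head has the form $T(x,y)\leftarrow E(x,y)$ or $T(x,y)\leftarrow T'(x,z),E(z,y)$, where $T'$ is a path relation and $E$ is extensional or guarded.

This extends negation-free CFG-Datalog with unguarded regular paths, which may be mutually recursive with the guarded rules.

**Proposition 6.** *A path-guarded program of width $w$ has capacity at most $3w+1$.*

*Proof.* Call a tree edge *guarded* if the label below it is guarded or extensional. By induction, the variables of such a label pairwise share a leaf. So at most one component crosses a guarded edge.

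Deleting the guarded edges divides the tree into *cells*. A cell is either a leaf, or a node with a guarded head together with at most $w$ chains of path nodes. Each path node has one guarded edge below it, which we call its *step*.

Let $K\ne L$ be components. The cells touched by the edges that $K$ crosses form a subtree of the tree of cells, and likewise for $L$. Choose a cell $C$ of the first subtree that is nearest to the second. We can take $C$ not to be a leaf. Let $A$ be the union of the branches attached to $C$ by guarded edges that $K$ crosses. Then $A$ contains all leaves of $K$. Every other component has all its leaves in $A$ or none, and $L$ has none by the choice of $C$.

Add to $A$ the path nodes of $C$ whose step is crossed by $K$. Consider a maximal run of such steps in one chain. If the run reaches neither end of the chain, its two end variables are not in $K$. In that case $K$ is confined to the branches below the run, and there is no other run. In all cases at most two edges within the chain are cut. At most $w+1$ further edges are cut, at the top node of $C$. ∎

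**Conjunctive path queries.** Fix a signature of at least three binary relations. A Boolean *conjunctive two-way regular path query* (C2RPQ) is an existentially quantified conjunction of atoms $L(x,y)$, where $L$ is a regular expression over the relations and their inverses. Its underlying multigraph has one edge per atom. A *bridge* of a multigraph is a minimal set of edges whose removal increases the number of connected components. The *bridgewidth* is the largest size of a bridge [13].

**Theorem 7.** *Let $\mathcal G$ be a class of multigraphs, and consider the C2RPQs $Q$ whose multigraph is in $\mathcal G$.*

1. *If $\mathcal G$ has bridgewidth at most $\beta$, where $\beta\ge2$, then a SATWA testing $Q$ on treewidth $k$ can be built in time $g(\beta,k)\cdot|Q|^{O(\beta^2)}$. Evaluation on instances $I$ of treewidth at most $k$ takes time $g(\beta,k)\cdot|Q|^{O(\beta^2)}\cdot|I|$.*
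2. *If $\mathcal G$ has unbounded bridgewidth, both lower bounds at the end of Theorem 3 hold on treewidth 2.*

*Moreover, for each fixed $c\ge1$, there are queries of size $O(m\log m)$ with two variables and $c$ parallel atoms whose SATWAs on treewidth 2 need $\Omega(m^c/\log m)$ states.*

The queries of [3] are unions of acyclic C2RPQs with boundedly many atoms between any two variables. Such C2RPQs have bounded bridgewidth, so item 1 applies to each disjunct. The last statement shows that the exponent must grow with the number of parallel atoms. We prove item 1 here and the rest in Section 7.

*Proof of item 1.* We can assume that $Q$ is connected, by taking a conjunction of automata. Fix a depth-first search tree of its multigraph, and assign each atom to its lower endpoint. For a variable $x$, let $\mathrm{anc}(x)$ list the proper ancestors of $x$ that are adjacent to its subtree. The edges leaving a proper subtree form a bridge, so $|\mathrm{anc}(x)|\le\beta$.

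Define $D_x(\mathrm{anc}(x))$ by a rule whose body has the atoms assigned to $x$ and the atoms $D_y(\mathrm{anc}(y))$ for the children $y$ of $x$. Break this rule into rules with at most two body atoms. The relation for the root is Goal.

Compute each path atom by running an $\varepsilon$-free word automaton from its lower endpoint. A transition gives a rule $T_q(x,x')\leftarrow R(x,z),T_{q'}(z,x')$. A final state gives the rules $T_q(x,x)\leftarrow R(x,z)$ for all $R$. Here $R$ ranges over relations and their inverses. The program has polynomial size and width at most $\beta+1$. By Theorem 3, it remains to show that its capacity is at most $3\beta$.

The leaves of a proof tree are the edges of a connected multigraph $G'$ on its variables. This multigraph arises from that of $Q$ by subdividing edges, contracting edges, and adding pendant edges, so its bridgewidth is at most $\beta$. Given components $K\ne L$, contract every component and take a minimal set of edges separating $K$ from $L$. This set is a bridge of $G'$. It divides the variables into two sides without dividing any component.

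Put the nodes that come from the rule for $D_x$ on the side of $x$, and each $T_q$-node on the side of its first argument. Put each leaf on the side of its non-neutral variables, or on that of its parent if it has none. A tree edge can be cut in three ways:

- it is above a leaf that belongs to the bridge;
- it joins two $T$-nodes, and the leaf of the upper one belongs to the bridge;
- it is above $D_y$, and the bridge meets the path that expands the search-tree atom above $y$.

Each edge of the bridge is responsible for at most one tree edge of each kind. ∎

## 6 Translation to Automata

We now prove case 1 of Theorem 3. The automaton cannot simply follow the proof tree, because the arguments of an intensional atom may be far apart in the encoding. Instead, we show that a matched proof tree can be assembled in a different order, from pieces that have short descriptions and whose shared variables are mapped into one bag.

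### 6.1 Decomposing Proof Trees

**Definition 8.** A *network* is a connected multigraph in which each node carries a finite set of variables. For a set $A$ of nodes, $\delta(A)$ is the number of edges leaving $A$, and $\partial A$ is the set of variables carried both inside and outside $A$.

Let $S$ be a set of variables. The *$S$-components* are the connected components of the other variables, two being adjacent when some node carries both. For distinct $S$-components $K$ and $L$, an *$(S,K,L)$-cut* is a set $A$ with $\partial A\subseteq S$ that contains all nodes carrying a variable of $K$ and none carrying a variable of $L$. The network is *$c$-separable* if there is always such a cut with $\delta(A)\le c$.

The *incidence graph* adds to the network one vertex per variable, adjacent to the nodes that carry it. A *carving* is a tree of maximum degree 3 whose leaves are the nodes of the network. Each of its edges *displays* two complementary sets of nodes.

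A proof tree is a network in which the leaves carry their variables and the internal nodes carry nothing. If $P$ has width at most $w$ and capacity at most $c$, this network is $c$-separable and has degrees at most $w+1$. Its incidence graph has treewidth at most $w+1$: use one bag per node, containing the node, its parent, and the variables of its rule or leaf atom.

**Lemma 9.** *Let $N$ be a $c$-separable network with degrees at most $D$, where $D\ge c$, whose incidence graph has treewidth at most $w+1$. Let $h$ map its variables to the elements of an instance with a tree decomposition. Call a set of variables* local *if its image lies in a bag. If every node carries a local set, then $N$ has a carving in which every displayed set $X$ has $\delta(X)\le(w+2)D$ and $\partial X$ local.*

*Proof.* We use induction on the number of variables.

*Base case.* Suppose that the set of all variables is local. Then only the bound on $\delta$ matters, and it is standard (see [4]). Take a tree decomposition of $N$ of degree at most 3, with bags of size at most $w+2$, in which each node has its own leaf bag containing it. Prune the other leaves. A network edge that leaves a displayed set has an endpoint in both bags at the displaying edge. There are at most $(w+2)D$ such network edges.

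*Choosing a cut.* Otherwise, by the Helly property, the images of two variables $u,v$ share no bag. Take an edge of the tree decomposition that separates their occurrences. The variables mapped into both bags of this edge form a local set that avoids $u$ and $v$ and separates them. Let $S$ be a minimal subset that still separates them, and let $K\ni u$ and $L\ni v$ be the $S$-components. By minimality, every variable of $S$ is adjacent to both $K$ and $L$.

Let $A$ be an $(S,K,L)$-cut with $\delta(A)$ minimum. Then $\delta(A)\le c$ and $\partial A=S$. Obtain $N_1$ by contracting the complement of $A$ to one node that carries $S$, deleting loops. Obtain $N_2$ by contracting $A$ in the same way. Both have fewer variables than $N$, and their new nodes have degree at most $c$ and carry local sets. We check the two other hypotheses for $N_1$; the case of $N_2$ is symmetric.

*Treewidth.* Consider the subgraph of the incidence graph formed by the nodes outside $A$ and the variables carried only there. Suppose it had a connected component not containing $L$, with node set $W$. Then $A\cup W$ would be an $(S,K,L)$-cut. Some edge leaves $W$, and all such edges go to $A$, so $\delta(A\cup W)<\delta(A)$, a contradiction. Thus the subgraph is connected, and the incidence graph of $N_1$ is a minor of that of $N$.

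*Separability.* Let $S'$ be a set of variables of $N_1$, and let $K',L'$ be distinct $S'$-components of $N_1$. They lie in distinct $S'$-components of $N$, because the new node carries all of $S$. Let $B$ be a cut of $N$ for these components, with $\partial B\subseteq S'$ and $\delta(B)\le c$.

The set $L\cup(S\setminus S')$ is connected in $N$ and avoids $S'$, so all its nodes are on one side of $B$. By complementing $B$ and exchanging $K'$ and $L'$ if needed, we can assume that they are outside $B$.

A variable of $\partial(A\cup B)$ is carried outside $A$ and belongs to $S\cup S'$. All variables of $S'$ are carried inside $A$, so it belongs to $S$. Hence $A\cup B$ is an $(S,K,L)$-cut, and $\delta(A\cup B)\ge\delta(A)$. By submodularity,
$$\delta(A\cap B)\le\delta(A)+\delta(B)-\delta(A\cup B)\le c.$$
No node of $B$ carries a variable of $S\setminus S'$. Hence $\partial(A\cap B)\subseteq S'$ in $N_1$, and the new node carries no variable of $K'$. So $A\cap B$ is an $(S',K',L')$-cut of $N_1$.

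*Gluing.* By induction, $N_1$ and $N_2$ have suitable carvings. Delete the two new leaves and join their neighbors. Each edge of the result displays a set that was displayed in $N_1$ or $N_2$ and avoids the new node. This set has the same $\delta$ and $\partial$ in $N$. ∎

### 6.2 Building the Automaton

**Proposition 10.** *Given $k$ and a program $P$ of width at most $w$ and capacity at most $c$, a SATWA testing $P$ on treewidth $k$ can be built in time $g(w,c,k)\cdot|P|^{O(w(c+w))}$.*

*Proof.* Let $t=(w+2)\max(c,w+1)$. A *summary* is a formula
$$\theta(\mathbf x)=\exists\mathbf y\,\forall\mathbf z\ \Phi,$$
where $\Phi$ is a conjunction of definite Horn clauses over the relations of $P$, with at most $t+1$ atom occurrences in total. We interpret summaries in the least model of $P$ on $I$. Quantifiers range over a nonempty set containing all elements of the encoding. We use three kinds of inference.

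(a) Infer the universal closure of any substitution instance of a rule of $P$.

(b) From an extensional fact $E(\mathbf x,\mathbf y)$, with any order and repetition of the arguments, infer $\exists\mathbf y\,E(\mathbf x,\mathbf y)$.

(c) From $\theta_1(\mathbf x_1)$ and $\theta_2(\mathbf x_2)$, infer $\theta(\mathbf x)$, provided that:

- $\Phi_1\wedge\Phi_2$ propositionally implies $\Phi$;
- the sets $\mathbf x_1\cup\mathbf x_2$, $\mathbf y_1$, $\mathbf y_2$, and $\mathbf z$ are pairwise disjoint;
- $\mathbf x\subseteq\mathbf x_1\cup\mathbf x_2$.

All three are sound. For (c), fix values for $\mathbf x_1\cup\mathbf x_2$ and choose witnesses for $\mathbf y_1$ and $\mathbf y_2$. Then $\Phi_1$ and $\Phi_2$, and hence $\Phi$, hold for all values of the remaining variables, which include $\mathbf z$. Up to renaming variables there are $g'(w,c)\cdot|P|^{O(t)}$ inferences, and they can be listed within a time bound of the same form.

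A state of the automaton is a summary with element names for its free variables. It fails at any node that lacks one of these names. Otherwise it may move to a neighbor, or apply an inference whose free variables are all instantiated by names of the current node. Inference (b) uses the fact stored at that node. The initial state is $\mathrm{Goal}()$. By soundness, acceptance implies $I\models P$.

Conversely, let $h$ be a match of a proof tree $\tau$. Apply Lemma 9 to the tree decomposition given by the encoding, and root the carving by subdividing an edge. This recursively divides the node set of $\tau$ in two, down to single nodes. Every set $X$ that appears has $\delta(X)\le t$ and $\partial X$ local.

Define a summary $\theta_X$ with one clause for each connected part of $X$ in $\tau$. The head of the clause is the label of the top node of the part. Its body consists of the labels of the nodes outside $X$ whose parent is in the part. This uses at most $\delta(X)+1$ atoms, and they contain all variables of $\partial X$. The variables of $\partial X$ are free. Among the other variables of these atoms, those that occur in a leaf of $X$ are existential, and the rest are universal.

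For a single node, $\theta_X$ is obtained by (a) or (b). If $X$ is divided into $X_1$ and $X_2$, then $\theta_X$ follows from $\theta_{X_1}$ and $\theta_{X_2}$ by (c). Indeed, each part of $X$ is a tree of parts of $X_1$ and $X_2$, whose clauses can be chained bottom-up. The conditions on variables follow from the definition. For the whole tree, $\theta_X$ is $\mathrm{Goal}()$.

It remains to place each use of (c) at a node of the encoding. A variable of $\partial X_1\cup\partial X_2$ is carried in at least two of the three sets $X_1$, $X_2$, and the complement of $X$. Any two such variables therefore lie together in $\partial X_1$, $\partial X_2$, or $\partial X$. By the Helly property, $\partial X_1\cup\partial X_2$ is local. The bags containing $h(\partial X)$ form a connected subtree, so the automaton can walk to a bag where the inference applies. ∎

Computing an encoding of $I$ and running this automaton gives the evaluation bound in case 1 of Theorem 3.

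## 7 Lower Bounds

All our hard instances are unions of two instances that share a single element, the *hub*. Such a union has an encoding made of an encoding of each part, joined by an edge whose two ends contain only the hub.

**Lemma 11.** *Let $\mathcal A$ be a SATWA with $q\ge2$ states. If a tree is cut at one edge and two players each receive one part, they can decide whether $\mathcal A$ accepts by exchanging $O(q\log q)$ bits.*

*Proof.* The players compute the strata in order. In turn, each computes the least fixpoint on their own part, using the states that the other has announced. The player then announces one new true state of the current stratum at their end of the edge, or passes. Two consecutive passes end the stratum. There are $O(q)$ messages. ∎

### 7.1 Unbounded Capacity

Write $[m]=\{0,\dots,m-1\}$. Given a relation $\bowtie$ on $[m]$, say that sets $V,V'\subseteq[m]^c$ *meet* if there are $a\in V$ and $b\in V'$ with $a_j\bowtie b_j$ for all $j$.

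**Lemma 12.** *Let $P$ have width at most $w$ and capacity at least $c\ge1$. For every $m$ there is a refinement $P_m$ of size $O(m^w)$ with the following property. For every $\bowtie$, one can associate instances $I_V$ and $I'_{V'}$ with the subsets $V,V'$ of $[m]^c$ so that they share only a hub, their union has treewidth at most 1 and size $O(m(|V|+|V'|+1))$, and*
$$I_V\cup I'_{V'}\models P_m\iff V\text{ and }V'\text{ meet}.$$
*The constructions take time within the same bounds. The constants depend on $P$ and $c$.*

*Proof.* Take a proof tree $\tau$ and a split with a flow of value $c$ between components $K$ and $L$. Merge the leaves of each component into one vertex. By Menger's theorem there are $c$ edge-disjoint simple paths $\pi_1,\dots,\pi_c$ from $K$ to $L$.

For each non-root node $\nu$ and each $z\in[m]$, create a copy $R_{\nu,z}$ of the relation of $\nu$. For each internal node, and each choice of a *message* $z_j\in[m]$ for every path $\pi_j$ through that node, write a copy of its rule. In this copy, a node $\nu$ has relation $R_{\nu,z_j}$ if the edge above $\nu$ is on $\pi_j$, and $R_{\nu,0}$ if that edge is on no path. The root keeps the relation Goal. At most $w$ paths go through a node, so there are $O(m^w)$ rules. Every proof tree of $P_m$ is a renamed copy of $\tau$.

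The elements are the hub and the pairs $(M,a)$, where $M$ is a component. Here $a$ ranges over $V'$ if $M=L$, and over $V$ otherwise. Consider a leaf $\ell$ whose non-neutral variables are in $M$. For each $a$, replace these variables by $(M,a)$ and the neutral ones by the hub. Put the resulting tuple:

- in $R_{\ell,0}$, if the edge above $\ell$ is on no path;
- in $R_{\ell,a_j}$, if this edge is on $\pi_j$ and $M\ne L$;
- in every $R_{\ell,z}$ with $z\bowtie a_j$, if this edge is on $\pi_j$ and $M=L$.

A leaf with no non-neutral variable gives one $R_{\ell,0}$-fact on the hub. The facts for $L$ form $I'_{V'}$ and the others form $I_V$. The Gaifman graph is contained in a star.

A match must send each component $M$ to a single element $(M,a^M)$. Along $\pi_j$, the message does not change at internal nodes. It equals $a^M_j$ whenever the path enters or leaves a component $M\ne L$. Hence $a^K_j\bowtie a^L_j$ for all $j$.

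Conversely, suppose that $a$ and $b$ witness that the sets meet. Send $L$ to $(L,b)$ and every other component $M$ to $(M,a)$, and use the message $a_j$ on $\pi_j$. This is a match. ∎

**Proposition 13.** *A fragment of bounded width and unbounded capacity satisfies both lower bounds at the end of Theorem 3.*

*Proof.* First let $\bowtie$ be equality. By Lemmas 11 and 12, a SATWA with $q$ states that tests $P_m$ decides disjointness of subsets of $[m]^c$ with $O(q\log q)$ bits. Deterministic protocols for this problem need at least $m^c$ bits [19], so $q=\Omega(m^c/\log m)$. As $|P_m|=O(m^w)$ and $c$ is arbitrary, there is no polynomial bound.

Now suppose that evaluation takes time $O(|P|^b|I|^{2-\varepsilon})$, where we can assume $b\ge1$ and $\varepsilon\le1$. Cut Boolean vectors of dimension $C\log n$ into $c$ blocks. Each block is an element of $[m]$, with $m=O(n^{C/c})$. Let $\bowtie$ be orthogonality of blocks. Lemma 12 then solves orthogonal vectors in time $O(m^{wb+2}n^{2-\varepsilon})$. For every $C$, choosing $c\ge2C(wb+2)/\varepsilon$ makes this $O(n^{2-\varepsilon/2})$, which refutes SETH. ∎

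*End of the proof of Theorem 7.* Take a multigraph with a bridge of size $c$, and orient the edges of the bridge from one side to the other. Give every other edge the language $\{\varepsilon\}$. Each side is connected, so a match sends it to a single element.

Over three letters $\#,0,1$, code each triple $(j,z,i)$, with $1\le j\le c$, $z\in[m]$, and $i\in\{0,1\}$, as a word $\langle j,z,i\rangle$ made of $\#$ and a fixed number $O(\log m)$ of bits. Give the $j$-th edge of the bridge the language
$$\{\langle j,z,0\rangle\langle j,z,1\rangle : z\in[m]\}.$$
The query has size $O(m\log m)$.

For each $a\in V$ and each $j$, the instance has a fresh path labeled $\langle j,a_j,0\rangle$ from an element for $a$ to the hub. For each $b\in V'$, each $j$, and each $z\bowtie b_j$, it has a fresh path labeled $\langle j,z,1\rangle$ from the hub to an element for $b$. This instance has treewidth at most 2 and size $O(m\log m\cdot(|V|+|V'|))$. It satisfies the query exactly when $V$ and $V'$ meet. The proof of Proposition 13 now applies. For the last statement of the theorem, take two vertices and $c$ parallel edges. ∎

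### 7.2 Infinite Sparse Capacity

The programs $P_m$ remember the whole proof tree. With a sparse wiring, one fixed program suffices, because flow conservation at a variable can be enforced by the instance.

**Proposition 14.** *If $P$ has width $w$ and infinite sparse capacity, then some refinement of $P$ is not regular on treewidth $w$.*

*Proof.* For each $n\ge1$, choose a proof tree $\tau_n$, a split, a sparse wiring, and an integral flow of value $n$ from a left variable, the *source*, to a right variable, the *sink*. The *kind* of a variable is its number of wires, together with whether it is the source, the sink, or neither. Number the wires at each variable $x$, and let $\varphi(x,i)$ be the signed flow leaving $x$ on its $i$-th wire. Then $\sum_i\varphi(x,i)$ is $n$ at the source, $-n$ at the sink, and $0$ elsewhere.

Annotate each leaf $\ell$ with the kinds of its arguments, the numbers of its wires, and the flow $f(\ell)\in\{-1,0,1\}$ from $\ell$ to its parent. Each wire number is recorded at one position of its variable. There are finitely many annotations, independently of $n$. Let $\mathcal L$ be the set of all annotated proof trees of $P$ such that:

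- each variable has the same kind at all its occurrences, and each wire number allowed by this kind is recorded at exactly one of them;
- there is exactly one source and exactly one sink;
- the values $f(\ell)$ extend to values in $\{-1,0,1\}$ on all tree edges, with flow conservation at every internal node.

This set is MSO-definable and contains every $\tau_n$. Take a bottom-up automaton for it. Index the intensional relations of $P$ by its states and the extensional relations by annotations, and write one rule per transition. Add a copy with head Goal of each rule that yields an accepting state. The result is a refinement $P'$ whose proof trees correspond to the trees of $\mathcal L$.

View the annotated leaves of $\tau_n$ as facts, with all neutral variables replaced by the hub. Let $I'_n$ consist of the facts with a right variable, and $I_n$ of the others. For all $n,n'$, the union $I_n\cup I'_{n'}$ has treewidth at most $w$, and it satisfies $P'$ if $n=n'$.

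Conversely, let $h$ be a match of any tree of $\mathcal L$ in this union. The annotations force $h$ to preserve kinds, where the hub has no wires and is neither source nor sink. In each fact, the values of $\varphi$ on the recorded wires add up to the recorded value of $f$. Summing over the leaves gives
$$0=\sum_\ell f(\ell)=\sum_y\sum_i\varphi(h(y),i)=n-n',$$
where $y$ ranges over the variables of the matched tree. Hence $I_n\cup I'_{n'}\models P'$ exactly when $n=n'$. A deterministic bottom-up automaton would reach the same state on the encodings of two different $I'_{n'}$, so none tests $P'$. ∎

## 8 Proof of Regularity

It remains to show that finite sparse capacity implies regularity. We first show that it bounds the depth of a certain nested pattern. We then use induction on this depth.

### 8.1 Links

**Definition 15.** Fix a proof tree, a split, and a wiring. Two distinct variables are *joined* if they are wired to a common leaf. Let $u\ne v$ be non-neutral variables in the label of a node $\nu$.

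- They always form a *$0$-link at $\nu$*.
- They form a *$(d+1)$-link at $\nu$* if there is a *witness*: a sequence $u=x_0,x_1,\dots,x_r=v$ with $r\ge2$, in which $x_1,\dots,x_{r-1}$ are inner variables of $\nu$, the first and last steps are joins, and every other step is a join or a $d$-link at some node.

A link is *mixed* if one end is left and the other is right.

By induction, every $(d+1)$-link is a $d$-link. Each step of a witness involves an inner variable of $\nu$, so it takes place strictly below $\nu$.

**Lemma 16.** *Let $P$ have width $w$. If some split of a proof tree of $P$ has a mixed $d$-link for the full wiring, then the sparse capacity of $P$ is at least $d/w$.*

*Proof.* Let $u_0,v_0$ form a mixed $d$-link at $\nu_0$, and let $H$ be a minimal wiring for which they do. We show that $H$ is sparse and carries a large flow.

*The wiring is sparse.* By minimality, a variable that is not inner for $\nu_0$ has at most one wire. Let $x$ be an inner variable. The topmost nodes whose labels contain $x$ are siblings $\mu_1,\dots,\mu_s$, with $s\le w$.

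For $y\ne x$ in the label of $\mu_i$, a *route* is a sequence of joins and links from $x$ to $y$ whose intermediate variables are inner for $\mu_i$. Its *strength* is the largest $j\le d$ such that all its links are $j$-links. For each $i$ and $y$, select a strongest route, and a strongest route among those ending with a join, whenever they exist.

For each selected route, we keep at most one wire at $x$. If the route starts with a join, we keep the wire used by that join. If it starts with a link and has strength $j\ge1$, we keep the wire at $x$ used by one witness for this $j$-link. Let $H'$ be $H$ without the other wires at $x$. It has at most $2w^2$ wires at $x$.

We claim that, for $j\le d$, every $j$-link for $H$ whose ends differ from $x$ is a $j$-link for $H'$. This is clear for $j=0$. Consider a witness for a $(j+1)$-link at a node $\nu$. If it avoids $x$, the induction hypothesis applies to all its steps. Otherwise, shorten it so that it visits $x$ only once.

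The step leaving $x$ takes place in the subtree of some $\mu_i$. From there, follow the witness to the first other variable $y$ in the label of $\mu_i$. Such a variable is reached, because $\nu$ is a proper ancestor of $\mu_i$. This portion is a route of strength at least $j$. Replace it by a selected route, using the one that ends with a join if $y$ ends the witness.

The steps of the new route that avoid $x$ are joins or $j$-links for $H'$, by induction. So is its first step. Indeed, we kept the wire at $x$ that this step needs, and if the step is a link of positive level, the other steps of its chosen witness avoid $x$. Treating the step entering $x$ in the same way gives a witness for $H'$, which proves the claim.

By minimality, $H'=H$. Thus $H$ is sparse.

*The flow is large.* Consider a cut of the flow network that separates $u_0$ from $v_0$ and cuts no wire. Some step of the witness has its ends on different sides. It cannot be a join, so it is a $(d-1)$-link. Repeating this gives, for $0\le j<d$, a $(d-j)$-link $u_j,v_j$ at a node $\nu_j$, with its ends on different sides. These $2d$ variables are distinct, because those with index greater than $j$ are inner for $\nu_j$.

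The variables $u_j$ and $v_j$ are wired to leaves below $\nu_j$ that lie on different sides. Some edge on the tree path between these leaves is cut, and it is crossed by $u_j$ or $v_j$. An edge is crossed by at most $w$ variables, so at least $d/w$ edges are cut. ∎

### 8.2 From Bounded Link Depth to Finite Index

From now on, links refer to the full wiring. The induction needs a more general object than a program.

**Definition 17.** A *system* $\mathcal L$ is an MSO-definable set of annotated proof trees of $P$, with any relation at the root. Each tree is annotated with a split in which the variables of the root label are neutral, and with a *symbol* at each leaf.

There are finitely many symbols, and each is *left* or *right*. A leaf with a left symbol has no right variable, and vice versa. The arguments of the symbol are the non-neutral arguments of the leaf.

Let $J$ be a finite structure for the left symbols and $J'$ one for the right symbols. The system *accepts* $(J,J')$ if, for some tree of $\mathcal L$, the left variables can be mapped to $J$ and the right variables to $J'$ so that all leaves hold. It has *finite index* if the matrix of accepted pairs $(J,J')$ has finitely many distinct rows.

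**Lemma 18.** *If, for some $d$, no tree of a system $\mathcal L$ has a mixed $d$-link, then $\mathcal L$ has finite index.*

*Proof.* Take a deterministic bottom-up automaton for $\mathcal L$, and keep only the states that occur in accepting runs. We can assume that the state of a subtree determines its root relation and the colors of its root arguments.

Given $(J,J')$ and a state $q$, let $R_q$ be the set of pairs $(\mathbf a,\mathbf b)$ such that some subtree with state $q$ has a map that satisfies its leaves, sends its left root arguments to $\mathbf a$, and sends its right root arguments to $\mathbf b$. The relations $R_q$ are the least model of finitely many Horn rules, one per transition. The pair $(J,J')$ is accepted exactly when $R_q$ is nonempty for an accepting $q$.

*Step 1: bounded rank suffices.* Suppose there is an $r$ such that, for all $J,J'$, each $R_q$ is a union of $r$ products $X_{q,i}\times Y_{q,i}$, where $X_{q,i}$ is a relation on $J$ and $Y_{q,i}$ is a relation on $J'$.

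Then $(J,J')$ is rejected exactly when there exist relations $X_{q,i}$ and $Y_{q,i}$ such that the unions $\bigcup_{i\le r}X_{q,i}\times Y_{q,i}$ satisfy the Horn rules and are empty for accepting $q$. This condition is a fixed first-order sentence about the disjoint union of an expansion of $J$ and an expansion of $J'$. By the Feferman–Vaught theorem [12], its truth depends only on the first-order theories of the two expansions up to a fixed quantifier rank. There are finitely many such theories, and the row of $J$ is determined by which of them its expansions have. So $\mathcal L$ has finite index.

*Step 2: the rank is bounded.* We use induction on $d$. If $d=0$, no label has both a left and a right variable, so each $R_q$ is a single product. Now assume the lemma for $d$, and suppose that $\mathcal L$ has no mixed $(d+1)$-link. Fix $q$. We turn the subtrees $\tau$ with state $q$ into a new system $\mathcal L'$.

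Let $Z$ be the set of non-neutral variables in the root label of $\tau$, and let $W$ be the set of its other non-neutral variables. Form a graph on $W$ whose edges are the joins and the $d$-links. No connected component of this graph is joined both to a left and to a right variable of $Z$. Otherwise there would be a mixed $(d+1)$-link at the root of $\tau$, and hence in a tree of $\mathcal L$ containing $\tau$.

Recolor a component left if it is joined to a left variable of $Z$, and right otherwise, *regardless of its old colors*. Make the variables of $Z$ neutral. Call a leaf left if it contains a formerly left variable of $Z$ or a newly left variable of $W$, and right otherwise. By the previous paragraph, left leaves contain only formerly left variables of $Z$ and newly left variables of $W$, apart from variables that were already neutral. The symmetric statement holds for right leaves.

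The new symbol of a leaf records its new side and its old symbol. For each argument in $Z$, it also records the positions of the root label where that variable occurs.

For fixed $d$, links are MSO-definable, so the resulting trees form a system $\mathcal L'$. A $d$-link in a new tree is a $d$-link of $\tau$ between variables of $W$, so its ends have the same new color. By induction, $\mathcal L'$ has finitely many distinct rows, say $r$.

Given $J$, $J'$, and $\mathbf a$, define a structure $J_{\mathbf a}$ for the new left symbols. Its domain is the disjoint union of the domains of *both* $J$ and $J'$. It interprets a new symbol by the old relation, taken from $J$ or $J'$, with each argument in $Z$ required to equal the recorded entries of $\mathbf a$ and then dropped. Define $J'_{\mathbf b}$ for the new right symbols in the same way. Every variable occurs in a leaf, whose old relation forces its value to lie on the correct old side. Therefore
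$$(\mathbf a,\mathbf b)\in R_q\iff\mathcal L'\text{ accepts }(J_{\mathbf a},J'_{\mathbf b}).$$
So $R_q$ has at most $r$ distinct rows and is a union of $r$ products, with $r$ independent of $J$ and $J'$. Step 1 concludes. ∎

**Proposition 19.** *A program of finite sparse capacity is regular on every treewidth.*

*Proof.* By Lemma 16, there is a $d$ such that no split of a proof tree of $P$ has a mixed $d$-link.

Fix a set $B$ of element names. Let $\mathcal L_B$ be the system of all proof trees of $P$ with a split, a name in $B$ for each neutral variable, and a side for each leaf consistent with the split. The symbol of a leaf records its side, its relation, and the positions and names of its neutral arguments. By Lemma 18, $\mathcal L_B$ has finite index.

An instance $I$ with elements named by $B$ defines a structure for the symbols of either side, on its unnamed elements. If $I$ and $I'$ share exactly the named elements, then $I\cup I'\models P$ exactly when $\mathcal L_B$ accepts the two structures. Indeed, a match yields a split whose neutral variables are those mapped to named elements, and the converse is immediate.

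A subtree of an encoding shares with the rest of the encoding only some set $B$ of the names at its root. So two subtrees are interchangeable if they have the same names at the root and the same row in $\mathcal L_B$ for every such $B$. This leaves finitely many classes of subtrees, and regularity follows from the Myhill–Nerode theorem for trees. ∎

This completes the proof of Theorem 3.

## 9 Conclusion

For negation-free Datalog fragments of bounded width, two flow parameters of proof trees determine whether tree automata exist and whether they have polynomial size. Under SETH, the alternating two-way automata of [1] account for every such fragment that can be evaluated in time polynomial in the program and linear in a treelike instance.

We leave three questions open. First, in case 3 we prove that some program is not regular, but not that some fixed program needs superlinear time. Second, for a fragment of width $w$ and largest capacity $c$, our proofs place the exponent of the automaton size between $c/w$ and $O(w(c+w))$. Closing this gap would identify the fragments with a linear translation. Third, we do not know how the trichotomy extends to stratified negation.
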